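# On Learning Noisy Halfspaces on the Sphere Using Perceptron: Tight Bounds for the Zero Start and the Best Start

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Perceptron, with its threshold fixed at zero, as a learner of origin-centered halfspaces under the uniform distribution on the unit sphere in $R^n$. Servedio (COLT 1999) suggested on experimental grounds that it cannot tolerate classification noise, and that without noise it is slower than averaging the examples. We prove both statements for the usual start vector $0$. Under classification noise of rate $\eta$, the error does not fall more than any fixed amount below $\arccos(1-2\eta)/\pi$ for $e^{\Omega(n)}$ steps. Without noise, error $\epsilon$ takes $\Theta(n/\epsilon^3)$ examples.

We then determine how much can be gained from any other start vector chosen independently of the target. For each fixed $0<\eta<1/2$, the best choice reaches error $\epsilon$ after
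$$\Theta\big(n/\epsilon^{\,1+1/(1-2\eta)}\big)$$
examples. Without noise the figure is $\Theta(\frac n\epsilon\log\frac1\epsilon)$. Thus the unmodified update rule can learn in polynomial time at every fixed noise rate, but no such start vector makes it polynomial in $1/(1-2\eta)$. We also find the error floor and the exponent for every monotonic noise function. These sample bounds are for constant success probability, small $\epsilon$, and $n\ge C\log(1/\epsilon)/(1-2\eta)$.

## 1 INTRODUCTION

Learning an origin-centered halfspace from uniform examples on the sphere is a standard test for simple learning rules. Baum [3] showed that Perceptron reaches error $\epsilon$ on this problem after $O(n/\epsilon^3)$ noise-free examples. Servedio [15] showed that the algorithm AVERAGE, which adds every signed example to its hypothesis, needs only $\tilde O(n/(\epsilon^2(1-2\eta)^2))$ examples. His bound holds under classification noise [1] or monotonic noise [7] of rate $\eta$.

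The comparison of the two algorithms in [15, Section 6.4.1] makes two claims that rest on simulations. One is that the gap between $\epsilon^{-3}$ and $\epsilon^{-2}$ is real. The other is that Perceptron cannot achieve small error in the presence of noise.

The closest rigorous lower bound we know of is due to Dasgupta, Kalai and Monteleoni [8], who showed that Perceptron with its usual initialization needs $\Omega(1/\epsilon^2)$ updates. The statistical physics literature [2, 5, 6] derives differential equations for Perceptron in the limit $n\to\infty$ with $t/n$ fixed, where $t$ counts examples. These predict error of order $(n/t)^{1/3}$ without noise and a positive residual error with noise. The value of our floor for classification noise is the fixed point of those equations, and we claim no priority for it. Such limits have been made rigorous for broad classes of gradient methods [4]. However, they describe $O(n)$ steps, so they cannot exclude that an accurate hypothesis appears at a later polynomial time.

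In this paper we prove both claims and find out how far they depend on starting at zero. The table gives the number of examples needed for error $\epsilon$ with constant probability. It assumes that $\epsilon$ is small and $n\ge C\log(1/\epsilon)/(1-2\eta)$.

| Use of Perceptron | No noise | Classification noise, fixed $0<\eta<1/2$ |
|---|---|---|
| zero start | $\Theta(n/\epsilon^3)$ | at least $e^{\Omega(n)}$ |
| best start independent of the target | $\Theta(\frac n\epsilon\log\frac1\epsilon)$ | $\Theta(n/\epsilon^{1+1/(1-2\eta)})$ |
| zero start, normalized hypotheses averaged | $\Theta(n/\epsilon^{3/2})$ | $O(n/\epsilon^2)$ |

In Section 3 we establish the error floor for the zero start. In Section 4 we prove our main lower bound, which covers start vectors of every length. In Section 5 we match it with a long start vector and a simple stopping rule. Without noise this comes within a logarithmic factor of Long's $\Omega(n/\epsilon)$ bound for arbitrary learners [12]. With any fixed positive noise rate, the best exponent of $1/\epsilon$ is strictly larger than the exponent $2$ of AVERAGE. In Section 6 we analyze the average of the normalized hypotheses.

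The upper bounds concern Perceptron itself. Algorithms with a modified update already learn from $\tilde O(n/\epsilon)$ examples at a fixed classification noise rate [17].

## 2 PRELIMINARIES

### 2.1 THE MODEL

Let $n\ge3$ and let the unit vector $u$ be the target. An example $x$ is uniform on $S^{n-1}$. Its label $y$ is $\mathrm{sign}(u\cdot x)$, flipped with probability $\hat\eta(|u\cdot x|)$. The *monotonic noise function* $\hat\eta:[0,1]\to[0,1]$ is nonincreasing, and its overall rate is $\eta=E[\hat\eta(|u\cdot x|)]<1/2$. Classification noise is the case of constant $\hat\eta$.

Put $g=1-2\hat\eta$ and
$$\kappa=\tfrac12E|u\cdot x|,\qquad \beta=\frac{E[g(|u\cdot x|)\,|u\cdot x|]}{E|u\cdot x|},\qquad \gamma=1-\beta .$$
The second and fourth moments of $u\cdot x$ give $\frac1{4\sqrt n}\le\kappa\le\frac1{2\sqrt n}$. Since $g$ is nondecreasing, $1-2\eta\le\beta\le1$, as in [15, Lemma 7]. For classification noise $\beta=1-2\eta$.

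As in [15, Section 6.4.1], Perceptron keeps no threshold. On each example it replaces $w$ by $w+\Delta$, where
$$\Delta=\tfrac12\big(y-\mathrm{sign}(w\cdot x)\big)x,\qquad \mathrm{sign}(0)=1.$$
So $\|\Delta\|=1$ on a mistake and $\Delta=0$ otherwise. We write $w_t$ for the hypothesis after $t$ examples.

For a vector $w$, let $\rho=\|w\|$ and $\hat w=w/\rho$, and let $\theta$ be its angle with $u$. Its error with respect to the target is $\theta/\pi$. A superscript $\perp$ denotes the component orthogonal to $u$. We set
$$a=\rho\cos\theta,\quad b=\rho\sin\theta,\quad s=\rho+a,\quad z=w^\perp/b,\quad Y=\max(a,0)/b .$$
If $b=0$, then $z$ is any unit vector orthogonal to $u$. For $w=0$ we take $\hat w=0$, $\theta=\pi/2$ and $Y=0$. We let $r$ be the length of the projection of $x$ onto the plane spanned by $u$ and $z$.

**Definition 1** *A start vector is* neutral *if $|\cos\theta|\le1/2$. In particular, $0$ is neutral.*

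We have $\Pr[r>t]=(1-t^2)^{(n-2)/2}$. Hence every start vector is neutral for all but a $(3/4)^{(n-2)/2}$ fraction of targets.

**Fact 1** ([16, Sections 2.5–2.6]) *There is an absolute constant $C_0$ such that $E e^{Z^2/\sigma^2}\le8$ implies $Ee^{p(Z-EZ)}\le e^{C_0p^2\sigma^2}$ for all real $p$.*

### 2.2 THE EXPECTED UPDATE

Let $m=m(\theta)$ be the probability that $w$ makes a mistake on a noisy example.

**Lemma 1**

1. *$E\Delta=\kappa(\beta u-\hat w)$. In particular, for $w\ne0$,*
$$E\Delta^\perp=-\frac\kappa\rho\,w^\perp,\qquad E[(\hat w+u)\cdot\Delta]=-\gamma\,\frac\kappa\rho\,s. \tag{1}$$
2. *We have $m(0)=\eta$, $m(\pi/2)=1/2$, $|m'|\le1/\pi$ and $m'\le(\beta+\frac2{n-1})/\pi$. For $\theta\le\pi/2$ we have $m\ge\theta/\pi$ and $m\ge(\eta+\theta/\pi)/3$.*
3. *If $m>0$, then $E[e^{nr^2/8}\mid\text{mistake}]\le8$.*

**Proof:** By symmetry, $E[yx]=2\kappa\beta u$ and $E[\mathrm{sign}(w\cdot x)x]=2\kappa\hat w$. This gives part 1.

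For part 2, write the projection of $x$ as $r(\cos\psi,\sin\psi)$, where $\psi$ is uniform and independent of $r$. Then
$$1-2m(\theta)=\frac1\pi\int_{\theta-\pi/2}^{\theta+\pi/2}\mathrm{sign}(\cos\psi)\,E\,g(r|\cos\psi|)\,d\psi .$$
Hence $m(\pi/2)=1/2$ and $\pi m'(\theta)=E\,g(r\sin\theta)$. The latter lies in $[-1,1]$ and is at most $E\,g(r)$.

Now $\beta=E\,g(X)$, where $X$ is the size-biased version of $|u\cdot x|$ and has tail $(1-t^2)^{(n-1)/2}$. This tail differs from that of $r$ by at most $\max_{0\le v\le1}v^{n-2}(1-v)\le\frac1{n-1}$. Since $g$ has total variation at most $2$, we get $E\,g(r)\le\beta+\frac2{n-1}$.

Combine the Lipschitz bound with the values $\eta,\frac12,1-\eta$ of $m$ at $0,\frac\pi2,\pi$. For $\theta\le\pi/2$ this gives $m\ge\theta/\pi$ and $m\ge\eta-\theta/\pi$, so $3m\ge\eta+\theta/\pi$. For $\theta\ge\pi/2$ it gives $m\ge1/4$.

For part 3, we have $r^2\le(u\cdot x)^2+X'^2$, where $X'=z\cdot x^\perp/\|x^\perp\|$ is independent of $u\cdot x$. The even moments of a coordinate of a uniform unit vector in $R^d$ are at most those of $N(0,1/d)$. Therefore
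$$Ee^{n(u\cdot x)^2/8}\cdot Ee^{nX'^2/8}\le(3/4)^{-1/2}(5/8)^{-1/2}<2.$$
This settles the case $\theta\ge\pi/2$.

A mistake requires a disagreement between $w$ and $u$ or a flipped label. The first event is independent of $r$. The second is independent of $X'$ and nonpositively correlated with increasing functions of $|u\cdot x|$. Thus $E[e^{nr^2/8};\text{mistake}]\le2(\theta/\pi+\eta)\le6m$ for $\theta\le\pi/2$. ■

Since $w\cdot\Delta\le0$, each mistake increases $\rho^2$ by at most $1$. For $w\neq0$ we also have
$$0\le\|w+\Delta\|-\rho-\hat w\cdot\Delta\le\|\Delta\|^2/(2\rho). \tag{2}$$
Let $\xi_t=\Delta_t-E[\Delta_t\mid w_t]$, so that $E[\|\xi_t\|^2\mid w_t]\le m_t$. Put $h_t=\kappa/\rho_t$ and $\Pi_t=\prod_{j<t}(1-h_j)$. As long as the $h_j$ are less than $1$, (1) and (2) give
$$w_t^\perp=\Pi_t\Big(w_0^\perp+\sum_{j<t}\frac{\xi_j^\perp}{\Pi_{j+1}}\Big),\qquad s_{t+1}=(1-\gamma h_t)s_t+(\hat w_t+u)\cdot\xi_t+d_t, \tag{3}$$
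where $0\le d_t\le\|\Delta_t\|^2/(2\rho_t)$.

The next lemma uses the slow growth of the weights to control an average of the hypotheses. The same idea underlies herding [10].

**Lemma 2** *Let $w_0=0$ and $\bar w_T=\frac1T\sum_{t<T}\hat w_t$. Let $\mu$ be the expected number of mistakes in $T$ steps. Then*
$$E\|\bar w_T-\beta u\|^2\le64n\mu/T^2,\qquad \mu\le4T\max\{\sqrt\eta,\ (n/T)^{1/3}\}.$$

**Proof:** Summing the updates gives
$$\kappa T(\beta u-\bar w_T)=w_T-\sum_{t<T}\xi_t. \tag{4}$$
Each of the two terms on the right has second moment at most $\mu$, which proves the first bound.

Taking expectations in (4) gives $\frac1T\sum_{t<T}E(1-\cos\theta_t)\le2\eta+4\sqrt{n\mu}/T$. Also $m\le\eta+\theta/\pi\le\eta+\sqrt{(1-\cos\theta)/2}$. By Jensen's inequality, $f=\mu/T$ satisfies $f\le2\sqrt\eta+\sqrt2\,(nf/T)^{1/4}$. One of these two terms is at least $f/2$, and the second bound follows. ■

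### 2.3 A BARRIER LEMMA

Fix $r_0\in(0,1/20]$ and call a step *tame* if $r\le r_0$. Primes denote values after the step.

**Lemma 3** *Suppose that $b>0$ or $w=0$. After a tame mistake,*
$$b'^2\ge(1-2r_0)(b^2+1),\qquad Y'\le(Y+r_0)/\sqrt{1-2r_0}.$$
*If $b\ge1/2$, then every tame step satisfies*
$$\ln\frac{b'}b\ge\frac{z\cdot\Delta}b+q\|\Delta\|^2,\qquad\text{where } q=\frac{1-10r_0}{2(b^2+1)}\ge\frac1{20b^2}.$$
*If moreover $a>0$, then $Y'\le Y\exp(v\cdot\Delta-q\|\Delta\|^2)$ for $v=u/a-z/b$. This vector satisfies $\|v\|=1/(b\cos\theta)$ and $E[v\cdot\Delta]=\kappa\beta/a$.*

**Proof:** On a mistake, $b'^2=(b^2+1)(1+\chi)$ with
$$\chi=\frac{2b\,z\cdot\Delta-(u\cdot\Delta)^2}{b^2+1}.$$
We have $|\chi|\le2r$ and $a'\le a+r$, which give the first two claims.

Since $b^2+1\ge2b$, we also have $|\chi|\le3r/b$ and $\chi\ge2z\cdot\Delta/b-(r+r^2)/b^2$. Hence
$$\ln(1+\chi)\ge\chi-\chi^2\ge2z\cdot\Delta/b-2r_0/b^2 .$$
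The bound on $\ln(b'/b)$ follows from $\ln(1+b^{-2})\ge1/(b^2+1)$ and $b^{-2}\le5/(b^2+1)$. The remaining claims follow from $a'\le ae^{u\cdot\Delta/a}$ and Lemma 1. ■

We confine Perceptron to a region by an exponential drift argument in the style of Hajek [11].

**Lemma 4** *Fix $\alpha\in(0,1]$, $K\ge1$ and $r_0$. Let $S\subseteq R^n$, and let $\Phi_1,\Phi_2$ be nonnegative functions with $\Phi_i(w_0)\le1$. Consider the vectors $w\in S$ that have $\max_i\Phi_i(w)\le1+\alpha$ and either equal $w_0$ or have $b\ge1/2$. Suppose that for each such $w$ and each $i$:*

*(a) If $\Phi_i(w)\le1$, then $\Phi_i\le1+\alpha/2$ after any tame step.*

*(b) If $\Phi_i(w)>1$, then there are $v\in\mathrm{span}(u,z)$ and a real $d$ such that $Z=v\cdot\Delta+d\|\Delta\|^2$ has $EZ\le-m\|v\|^2/K$, and $\Phi_i(w+\Delta)\le\Phi_i(w)e^Z$ on tame steps.*

*Then there are $c>0$ and $n_0$, depending only on $\alpha,K,r_0$, such that for $n\ge n_0$ the following holds with probability at least $1-e^{-cn}$. For every $t\le e^{cn}$ with $w_0,\dots,w_{t-1}\in S$, we have $\max_i\Phi_i(w_t)\le1+\alpha$.*

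In case (b) we have $w\ne w_0$, so $b\ge1/2$ is available there.

**Proof:** Let $p=n/(8C_0K)$. In case (b) we have $|v\cdot\Delta|\le\|v\|r$, so Lemma 1 and Fact 1 give
$$E[e^{pZ}\mid\text{mistake}]\le\exp\big(-p\|v\|^2/K+8C_0p^2\|v\|^2/n\big)=1 .$$
Without a mistake $Z=0$. Thus $Ee^{pZ}\le1$.

Suppose the first $T$ steps are tame. By Lemma 3, every hypothesis up to time $T$ equals $w_0$ or has $b\ge1/2$. Suppose the conclusion first fails at time $t\le T$, for $\Phi_i$. Let $j-1$ be the last earlier time with $\Phi_i\le1$. Then $\Phi_i(w_j)\le1+\alpha/2$, and case (b) applies at times $j,\dots,t-1$.

For fixed $i$ and $j$, consider $\Phi_i(w_k)^p$ for $k\ge j$. Freeze it once case (b) ceases to apply, and set it to zero if a step that is not tame comes first. This is a nonnegative supermartingale. By the maximal inequality and a union bound, the total failure probability is at most
$$T(1-r_0^2)^{(n-2)/2}+2T\Big(\frac{1+\alpha/2}{1+\alpha}\Big)^p .$$
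Take $T=\lfloor e^{cn}\rfloor$ with $c$ small. ■

## 3 PERCEPTRON STARTED AT ZERO HAS AN ERROR FLOOR

Let $\epsilon^*=\arccos(\beta)/\pi$. For classification noise this equals $\frac2\pi\arcsin\sqrt\eta$. At the rate $\eta=0.1$ used in the simulations of [15], it is about $0.205$.

**Theorem 1** *For every $\delta>0$ there are $c,C,n_0>0$ such that the following hold for $n\ge n_0$, every monotonic noise function, and $w_0=0$.*

1. *With probability at least $1-e^{-cn}$, every $w_t$ with $t\le e^{cn}$ has error at least $\epsilon^*-\delta$.*
2. *If $Cn\le T\le e^{cn}$, then $\frac1T\sum_{t<T}E|\mathrm{error}(w_t)-\epsilon^*|\le\delta$.*

**Proof:** For part 1 we may assume $\epsilon^*>\delta$. We will trap the hypothesis in a region where its length is bounded above and its angle is bounded below. Put
$$\tilde\theta=\pi(\epsilon^*-\delta/2),\qquad \lambda=\cos\tilde\theta-\beta,\qquad A=m(\tilde\theta)/\sin^2\tilde\theta .$$
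Then $\cos\tilde\theta\ge\lambda\ge\delta^2/2$ and $A\le\delta^{-2}$. By Lemma 1, $A\sin\tilde\theta\ge1/\pi$. Define
$$F(\theta)=m(\theta)-A(1-\beta\cos\theta),\qquad G(\theta)=m(\theta)\cos\theta-A\beta\sin^2\theta .$$
We have $G(\tilde\theta)=m(\tilde\theta)\lambda\ge\delta\lambda/2$ and $F(\tilde\theta)=-A\lambda\cos\tilde\theta\le-\lambda^2/\pi$.

On $[\tilde\theta,\pi/2]$, Lemma 1 gives $F'=m'-A\beta\sin\theta\le\frac2{\pi(n-1)}$. In particular $F(\pi/2)=\frac12-A$ is negative for large $n$. For $\theta\ge\pi/2$ we have $(\theta-\pi/2)/\pi\le|\cos\theta|/2$, and so
$$F(\theta)-F(\pi/2)\le\beta|\cos\theta|\big(\tfrac12-A\big)+\tfrac1{n-1}\le\tfrac1{n-1}.$$
Thus $F\le-\lambda^2/4$ throughout $[\tilde\theta,\pi]$ for large $n$.

Let $\Phi_1=2\kappa\rho/A$ and $\Phi_2=Y/\cot\tilde\theta$. If $\Phi_2\le1+\alpha$, then $\theta\ge\tilde\theta-\alpha$. The Lipschitz constants of $F$ and $G$ are bounded in terms of $\delta$. Hence, for small enough $\alpha=\alpha(\delta)$ and large $n$, the following hold whenever $\Phi_1,\Phi_2\le1+\alpha$.

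- The error is at least $\epsilon^*-\delta$.
- If $\Phi_1>1$, then $\kappa(1-\beta\cos\theta)-m/(2\rho)\ge-\kappa F(\theta)/A\ge\alpha\kappa$.
- If $\Phi_2>1$ and $b\ge1/2$, then
$$\frac{2\kappa\beta(b^2+1)}a\le(1+\alpha)\Big(m-\frac{G(\theta)}{\cos\theta}\Big)+\frac{4\kappa}\lambda\le(1-\alpha)^2m .$$

We apply Lemma 4 with $S=R^n$. Choose $r_0\le\alpha/20$ so small that Lemma 3 gives (a) for $\Phi_2$. Condition (a) holds for $\Phi_1$ when $n$ is large, because $\rho'\le\rho+1$.

For (b) with $\Phi_1$, take $v=\hat w/\rho$ and $d=1/(2\rho^2)$, as permitted by (2). Then $EZ\le-\alpha\kappa/\rho\le-\alpha\|v\|^2/(2\pi)$.

For (b) with $\Phi_2$, take $v$ from Lemma 3 and $d=-q$. Then
$$EZ=\kappa\beta/a-qm\le-\alpha qm\le-\alpha\lambda^2m\|v\|^2/20 .$$
This proves part 1.

For part 2, apply part 1 with a smaller value $\delta'$. It gives $E(\cos\theta_t-\beta)_+\le\pi\delta'+e^{-cn}$. By Lemma 2, the average of $E\cos\theta_t$ over $t<T$ is at least $\beta-8\sqrt{n/T}$. Hence
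$$\frac1T\sum_{t<T}E|\cos\theta_t-\beta|\le2\pi\delta'+2e^{-cn}+8\sqrt{n/T}.$$
Now use $|\theta/\pi-\epsilon^*|\le\sqrt{|\cos\theta-\beta|/2}$ and Jensen's inequality. ■

## 4 A LOWER BOUND FOR EVERY NEUTRAL START VECTOR

Our main bounds are expressed through the quantity
$$N(B)=n(\eta+\epsilon)\,\Lambda\,\Big(\frac B\epsilon\Big)^{1+1/\beta},\qquad \Lambda=\min\Big\{\frac1{1-\beta},\ \ln\frac1\epsilon\Big\},$$
where $1/0=\infty$.

**Theorem 2** *There are absolute constants $c,\epsilon_0,n_0>0$ with the following property. Let $n\ge n_0$ and $\epsilon\le\epsilon_0$, and fix any monotonic noise function and any neutral start vector. With probability at least $1-e^{-cn}$, every $w_t$ with $t\le\min\{N(c),e^{cn}\}$ has error greater than $\epsilon$.*

For example, take classification noise with $1-2\eta=1/n$ and a sufficiently small constant $\epsilon$. Then every neutral start needs $e^{\Omega(n)}$ examples, whereas AVERAGE needs $\tilde O(n^3)$.

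We first explain the exponent informally. The mean motion $\kappa(\beta u-\hat w)$ is that of a boat which steers toward the origin across a current, so it traces a classical pursuit curve [13]. By (1), $s/b^\gamma$ is constant along this curve. A start vector of length $R$ has therefore shrunk to length about $R\epsilon^{1/\beta-1}$ by the time its angle is $\epsilon$. Holding that angle against the random part of the updates requires length about $\sqrt n(\eta+\epsilon)/\epsilon^2$. So $R$ must be large, and a long vector takes a long time to turn.

For the proof, put
$$R_*=\sqrt n\,(\eta+\epsilon)\,(600\epsilon)^{-1-1/\beta}.$$
We take $\epsilon_0$ small enough that
$$R_*/\sqrt n\ \ge\ 1/(600^2\epsilon)\ \ge\ \epsilon^{-1/2}\Lambda. \tag{5}$$
The next two lemmas assume the hypotheses of Theorem 2.

### 4.1 SHORT VECTORS STAY INACCURATE

**Lemma 5** *With probability at least $1-e^{-cn}$, the error of $w_t$ exceeds $\epsilon$ for every $t\le e^{cn}$ such that $\max_{j\le t}\rho_j\le2R_*$.*

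**Proof:** We may assume $\rho_0\le2R_*$. Let $J=s/b^\gamma$, with $J=0$ at $w=0$. We apply Lemma 4 with $S=\{\rho\le2R_*\}$, $\alpha=1$, $r_0=1/20$, $K=160$, and
$$\Phi_1=\frac J{9(2R_*)^\beta},\qquad \Phi_2=8\epsilon Y .$$
This suffices, since $\Phi_2\le2$ implies $\theta\ge\arctan(4\epsilon)>\pi\epsilon$.

If $\theta\ge\pi/2$, then $s\le b$ and so $J\le\rho^\beta$. If $\sin^2\theta>\gamma/20$, then $(\sin\theta)^{-\gamma}\le\sqrt{20}$ and so $J\le2\rho^\beta(\sin\theta)^{-\gamma}\le9\rho^\beta$. Thus within $S$,
$$\Phi_1>1\quad\text{implies}\quad\theta<\pi/2\ \text{ and }\ \sin^2\theta\le\gamma/20. \tag{6}$$
In particular $\Phi_1(w_0)\le1$, and neutrality also gives $\Phi_2(w_0)\le1$. By Lemma 3 and $s'\le s+2$, a tame step has $J'\le1.06(J+2)$ and $Y'\le1.06(Y+r_0)$. This gives (a) for both functions.

Suppose $\Phi_1>1$. By (2) and Lemma 3 we may take
$$v=\frac{\hat w+u}s-\frac{\gamma z}b,\qquad d=\frac1{2\rho s}-\frac\gamma{20b^2}.$$
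By (1), $E[v\cdot\Delta]=0$. By (6) we have $s\ge\rho$, and hence
$$d\le\frac{\sin^2\theta}{2b^2}-\frac{\gamma}{20b^2}\le-\frac\gamma{40b^2},\qquad \|v\|\le\frac{2\sin\theta+\gamma}b\le\frac{2\sqrt\gamma}b .$$
Thus $EZ\le-m\|v\|^2/160$.

Now suppose $1<\Phi_2\le2$ and $\Phi_1\le2$. Then $\pi\epsilon<\theta\le8\epsilon$, so $\cos\theta\ge1/2$ and $m\ge(\eta+\epsilon)/3$. From $\rho^\beta(\sin\theta)^{-\gamma}\le J\le18(2R_*)^\beta$ we obtain
$$\frac{b^2}a=\frac{\rho\sin^2\theta}{\cos\theta}\le4R_*18^{1/\beta}(8\epsilon)^{1+1/\beta}=\frac29\sqrt n\,(\eta+\epsilon)\,(0.24)^{1+1/\beta}.$$
Since $1+1/\beta\ge2$ and $\kappa\le1/(2\sqrt n)$, it follows that $40\kappa\beta b^2/a\le m$. With $v$ from Lemma 3 and $d=-q$,
$$EZ\le\frac{\kappa\beta}a-\frac m{20b^2}\le-\frac m{40b^2}\le-\frac{m\|v\|^2}{160}.$$
So (b) holds for both functions. ■

### 4.2 LONG VECTORS TURN SLOWLY

**Lemma 6** *Let $\|w_0\|=R\ge R_*$. With probability at least $1-e^{-cn}$, every $w_t$ with $t\le T=R\sqrt n\Lambda/32$ has error greater than $\epsilon$.*

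**Proof:** By (5), $T\le\epsilon^{1/2}R^2$, so $\rho_t\le\sqrt2R$ for $t\le T$. Stop the process at time $\lfloor T\rfloor$, or earlier if $\rho_t<R/8$. Before stopping we have $h_t\le4/(R\sqrt n)\le1/2$. Hence, up to and including the stopping time,
$$\Pi_t\ge\exp\big(-8T/(R\sqrt n)\big)=e^{-\Lambda/4}\ge\epsilon^{1/4}.$$

Consider the stopped martingales
$$\sum_{j<t}(\hat w_j+u)\cdot\xi_j\qquad\text{and}\qquad\sum_{j<t}z_0\cdot\xi_j/\Pi_{j+1}.$$
For a unit vector $v$ we have $|v\cdot\Delta|\le|v\cdot x|$ and $Ee^{n(v\cdot x)^2/8}\le2$. By Fact 1, the increments of both martingales are conditionally subgaussian with variance parameter $O(\epsilon^{-1/2}/n)$. These parameters sum to $O(R^2/n)$. By the maximal Azuma inequality, both martingales stay above $-R/8$ with probability $1-e^{-\Omega(n)}$.

On this event, (3) gives $s_t\ge R/2-2\gamma\kappa T-R/8>R/4$, because $\gamma\Lambda\le1$. Thus $\rho_t\ge s_t/2>R/8$, and the process does not stop early. The first identity in (3) gives
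$$b_t\ge z_0\cdot w_t\ge\epsilon^{1/4}\big(\sqrt3/2-1/8\big)R .$$
Therefore $\sin\theta_t\ge\epsilon^{1/4}/2>\pi\epsilon$. ■

### 4.3 COMBINING THE TWO CASES

**Proof of Theorem 2:** Let $T=R_*\sqrt n\Lambda/32$, which is at least $N(1/3600)$. If $\|w_0\|\ge R_*$, apply Lemma 6. Otherwise (5) gives $\rho_t^2\le R_*^2+T\le2R_*^2$ for all $t\le T$, and Lemma 5 applies. ■

Lemma 5 also shows that Baum's bound is tight for the zero start.

**Theorem 3** *There are absolute constants $c,\epsilon_0,n_0>0$ such that the following holds for $n\ge n_0$ and $\epsilon\le\epsilon_0$. If there is no noise and $w_0=0$, then with probability at least $0.9$ every $w_t$ with $t\le\min\{cn/\epsilon^3,e^{cn}\}$ has error greater than $\epsilon$.*

**Proof:** Here $R_*=\sqrt n/(600^2\epsilon)$. By Lemma 2, the expected number of mistakes in $cn/\epsilon^3$ steps is at most $4c^{2/3}n/\epsilon^2$. For small $c$, Markov's inequality shows that with probability at least $0.95$ there are at most $4R_*^2$ mistakes. In that case $\rho_t\le2R_*$ throughout, and Lemma 5 applies. ■

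## 5 A LONG START VECTOR ATTAINS THE BOUND

We now show that Theorem 2 is tight. The algorithm below makes ordinary Perceptron updates. It keeps one additional number, which is used only to decide when to stop.

LONG-START$(w_0,\epsilon)$:

1. Set $w\leftarrow w_0$ and $L\leftarrow\|w_0\|$.
2. **while** $L>\epsilon\|w\|$ **do**: set $L\leftarrow(1-\kappa/\|w\|)L$, then run one Perceptron step on a new example.
3. **return** $w$.

By (3), $L=\|w_0\|\Pi_t$ estimates the length of $w^\perp$. It can be computed without knowing the target or the noise function.

**Theorem 4** *Let $n\ge3$, $0<\epsilon<1/25$ and $0<\delta<1$, and fix any monotonic noise function. Let $w_0$ be neutral with length*
$$R\ \ge\ \frac{8000}\delta\sqrt n\,(\eta+\epsilon)\,(8/\epsilon)^{1+1/\beta}.$$
*With probability at least $1-\delta$, LONG-START halts within $100R\sqrt n\Lambda$ examples and returns a hypothesis of error at most $\epsilon$.*

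For the smallest permitted $R$, this is at most $N(C)/\delta$ examples for an absolute constant $C$. A learner who knows only $\eta$ can use $1-2\eta$ in place of $\beta$ when choosing $R$.

**Proof:** Put $P_t=\prod_{j<t}(1-\gamma h_j)$ and $Q_t=\Pi_t/P_t$. By (3),
$$w_t^\perp=\Pi_t(w_0^\perp+U_t),\qquad s_t=P_t(s_0+V_t+D_t),$$
where
$$U_t=\sum_{j<t}\frac{\xi_j^\perp}{\Pi_{j+1}},\qquad V_t=\sum_{j<t}\frac{(\hat w_j+u)\cdot\xi_j}{P_{j+1}},\qquad D_t=\sum_{j<t}\frac{d_j}{P_{j+1}} .$$
Call $t$ *regular* if $\|U_t\|$, $|V_t|$ and $D_t$ are all at most $R/4$. Let $\tau$ be the first time that is not regular or at which the algorithm halts.

*Estimates up to time $\tau$.* Assume inductively that $h_j\le1/2$ for $j<t$. Then $D_t\ge0$. Also $P_t\ge\Pi_t^\gamma\ge\Pi_t$, since $1-\gamma h\ge(1-h)^\gamma$. We have $R/2\le s_0\le2R$ and $\rho=(s+b^2/s)/2$. So at a regular time,
$$b_t\le\tfrac54R\Pi_t,\qquad \tfrac14RP_t\le s_t\le\tfrac52RP_t,\qquad \tfrac18RP_t\le\rho_t\le5RP_t. \tag{7}$$
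If $t<\tau$, then also $R\Pi_t>\epsilon\rho_t$. Therefore $\Pi_t^\beta\ge Q_t>\epsilon/8$. This gives $\rho_t\ge\frac R8(\epsilon/8)^{1/\beta}\ge1$, so $h_t\le1/2$ and the induction continues.

*The running time.* For $t<\tau$ we have $h_t\ge\kappa/(5RP_t)$. Hence $P_t-P_{t+1}\ge\gamma\kappa/(5R)$ and
$$Q_{t+1}\le(1-\beta h_t)Q_t\le e^{-\beta\kappa/(5R)}Q_t .$$
Treating $\beta<1/2$ and $\beta\ge1/2$ separately in the last step, we get
$$\tau\le\min\Big\{\frac{20R\sqrt n}\gamma,\ 1+\frac{20R\sqrt n}\beta\ln\frac8\epsilon\Big\}\le100R\sqrt n\Lambda .$$

*The fluctuations.* By (7), $\tan(\theta_t/2)=b_t/s_t\le5Q_t$. So for $t<\tau$ we have $m_t\le\eta+4Q_t\le8(\eta+\epsilon)Q_t/\epsilon$. Using $\Pi_t\le2\Pi_{t+1}$ and the lower bound on $h_t$,
$$\frac{m_t}{\Pi_{t+1}^2}\le\frac{16(\eta+\epsilon)}{\epsilon P_t\Pi_{t+1}}\le\frac{80(\eta+\epsilon)R}{\epsilon\kappa}\Big(\frac1{\Pi_{t+1}}-\frac1{\Pi_t}\Big).$$
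The sum telescopes, and $\Pi_\tau\ge\frac12(\epsilon/8)^{1/\beta}$. Thus on every run,
$$\sum_{t<\tau}\frac{m_t}{\Pi_{t+1}^2}\le80R\sqrt n\,(\eta+\epsilon)(8/\epsilon)^{1+1/\beta}\le W,\qquad\text{where } W=\frac{\delta R^2}{100}.$$
Orthogonality of martingale increments gives $E\|U_\tau\|^2\le W$ and $EV_\tau^2\le4W$. The bound on $d_t$ together with (7) gives $ED_\tau\le4W/R$. By Markov's inequality, $\tau$ fails to be regular with probability at most $96W/R^2<\delta$.

*The error.* If $\tau$ is regular, the algorithm halts there with $R\Pi_\tau\le\epsilon\rho_\tau$. By (7), $\tan(\theta_\tau/2)\le25\epsilon<1$ and $\sin\theta_\tau\le\frac54\epsilon$. Hence $\theta_\tau\le\frac\pi2\sin\theta_\tau<\pi\epsilon$. ■

## 6 AVERAGING THE HYPOTHESES REMOVES THE FLOOR

Theorem 1 concerns individual hypotheses. Averaging the hypotheses is a familiar technique, used for Perceptron by Freund and Schapire [9] and in stochastic approximation by Polyak and Juditsky [14]. On the sphere, the average $\bar w_T$ of Lemma 2 needs no tuning. For constant confidence it matches the guarantee of AVERAGE, and it improves on that guarantee as $\eta$ and $\epsilon$ tend to $0$.

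**Theorem 5** *There are absolute constants $c,C,n_0>0$ such that the following hold for $w_0=0$.*

1. *Fix any monotonic noise function and $0<\epsilon,\delta<1/2$. If*
$$T\ge\frac{Cn}\delta\Big(\frac{\sqrt\eta}{(\beta\epsilon)^2}+\frac1{(\beta\epsilon)^{3/2}}\Big),$$
*then $\bar w_T$ has error at most $\epsilon$ with probability at least $1-\delta$.*
2. *If there is no noise, $n\ge n_0$ and $Cn\le T\le e^{cn}$, then $\bar w_T$ has error at least $c(n/T)^{2/3}$ with probability at least $3/4$.*

**Proof:** Lemma 2 gives $E\|\bar w_T-\beta u\|^2\le256\frac nT\max\{\sqrt\eta,(n/T)^{1/3}\}$. A vector within distance $2\beta\epsilon$ of $\beta u$ has error at most $\epsilon$. Part 1 follows from Markov's inequality.

For part 2, let $\Xi_t=\sum_{j<t}\xi_j^\perp$ and $M=n^{1/3}T^{2/3}$. By (4),
$$\kappa T\|\bar w_T^\perp\|\ge\|\Xi_T\|-b_T .$$

We first bound $b_T$. Without noise $a_t\ge0$ always, so $m=\theta/\pi\le b/(2\rho)$. Apply Lemma 4 with $S=\{a\ge0\}$, $\Phi_1=\Phi_2=\kappa b$, $\alpha=K=1$ and $r_0=1/20$. Condition (a) follows from $b'\le b+1$. If $\kappa b>1$, then $v=z/b$ and $d=1/(2b^2)$ give $EZ=-\kappa/\rho+m/(2b^2)\le-m/b^2$. Hence $b_T\le2/\kappa\le8\sqrt n$ with probability $1-e^{-\Omega(n)}$.

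Next we bound $\|\Xi_T\|$ from below. For every unit vector $v$ we have $E(v\cdot\Delta)^2=O(m/n)$. In the plane of $u$ and $z$ this follows from part 3 of Lemma 1. Orthogonally to that plane, $x$ remains rotation invariant given a mistake. Consequently $q_t=E[\|\xi_t^\perp\|^2\mid w_t]$ is at least $m_t/2$ for large $n$. Theorem 3, with $\epsilon$ of order $(n/T)^{1/3}$, now shows that $\sum_{t<T}q_t=\Omega(M)$ with probability at least $0.9$.

Stop the martingale $\|\Xi_t\|^2-\sum_{j<t}q_j$ when $\|\Xi_t\|^2$ first exceeds $400M$. Since $\mu\le4M$, Doob's inequality shows that this happens by time $T$ with probability at most $0.01$. Before stopping, each increment has conditional variance $O(m_t(M/n+1))$. The total variance is therefore $O(M^2/n)$. By Chebyshev's inequality, $\|\Xi_T\|^2=\Omega(M)$ with probability at least $0.85$ for large $n$.

For large $C$, the term $\|\Xi_T\|$ dominates $b_T$. Thus $\|\bar w_T^\perp\|=\Omega(\sqrt{nM}/T)=\Omega((n/T)^{2/3})$ with probability at least $3/4$. Since $\|\bar w_T\|\le1$, part 2 follows. ■

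## 7 CONCLUSION

In high dimension, Perceptron's behavior under monotonic noise on the sphere is governed by the correlation $\beta$. It fixes the floor $\arccos(\beta)/\pi$ for the zero start and the exponent $1+1/\beta$ for the best neutral start.

Several questions remain. Our lower bounds stop at time $e^{cn}$, so they do not determine the exponent when $n$ is fixed and $\epsilon\to0$. In that regime the algorithm may meet an accurate hypothesis by chance. We have proved the bound for averaged hypotheses tight only in the noise-free case. Finally, Lemma 1 relies on rotation invariance, and it would be interesting to know for which other distributions a long start vector makes Perceptron tolerate noise.
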